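# Whether Data Can Improve a Robust Decision Is Undecidable under Local Restrictions on Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxmin decision-maker may bet on the next of a sequence of independent coin flips. She knows that either every coin has bias $p$, or the biases take three known values $\ell<p<h$ and avoid a given finite list of patterns. This paper shows that no algorithm can tell from the list whether data can improve her decision in the first case without harming it infinitely often in the second. When improvement is possible, the required sample size has no computable bound, even for a decision-maker with unlimited computing power. For any finite set of marginals containing $p$, the boundary is exact. If $p$ is an extreme point of their convex hull, outcome frequencies suffice to identify the i.i.d. process. Otherwise, it is undecidable whether any truth-accommodating rule identifies it.

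## 1 Introduction

A decision-maker (DM) who guards against many data-generating processes (DGPs) would like data to eliminate some of them. Cheng (2023) judges such a revision by its payoff under the true DGP, when experiments are independent but need not be identical. Cheng shows that a revision must accommodate the truth to be sure of doing no harm, and proposes an *empirical distribution method* that does so in large samples.

That method uses only outcome frequencies. Cheng notes that a DM who knows how the heterogeneity is arranged, for example that odd and even experiments differ, may do better with a rule built for that knowledge. This paper asks how far such refinements can go. Given a finite description of what the DM knows, can she determine whether data will help, and how much data she needs?

**Example (Introductory Example).** A seller meets customers who buy with probability $\ell=1/3$, $p=1/2$, or $h=2/3$. Either all customers have type $p$, or the sequence of types is arbitrary except that $pp$ and $hh$ never occur. Call DGPs of the second kind *rivals*. After observing $N$ customers, the seller chooses between a sure payoff of $2/5$ and a payoff of $1$ if the next customer buys. Without data, she takes the sure payoff.

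Suppose the truth is $p^\infty$. Every rival differs from it in at least half of the experiments, yet the rivals cannot be ruled out together. Give the odd customers type $p$, and give each even customer type $\ell$ or $h$ by a fair coin flip. This lottery over rivals produces data with exactly the law $p^\infty$.

Now suppose the seller also knows that $hph$ never occurs. Then any four consecutive customers of a rival include a type $\ell$. Score a purchase as $2$ and a refusal as $-1$. The product of four consecutive scores has mean $0$ under every rival and mean $1/16$ under $p^\infty$, so the seller can learn the truth and take the bet. The empirical distribution method cannot. It eventually retains both $\ell h\ell h\cdots$ and $h\ell h\ell\cdots$, and one of them always makes the next customer type $\ell$.

I study initial sets of this form: one i.i.d. DGP $p^\infty$, together with all sequences of types that avoid a finite list of patterns. Within this class, no tailoring is needed. A single method that checks blocks of every length identifies $p^\infty$ whenever any truth-accommodating rule does (Proposition 1).

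The main result is that the DM cannot in general tell whether or when this will happen. With two outcomes, any three types $\ell<p<h$, and one fixed bet, Theorem 1 turns each Turing machine into a list of patterns.

- If the machine halts, data from $p^\infty$ eventually identify the truth.
- If it does not halt, every rule that eventually avoids harm under all DGPs must, under $p^\infty$, eventually keep the decision made without data.
- With a sample no larger than the machine's running time, any chance of improvement comes with at least as large a chance of harm under some rival.

So the possibility of improvement is undecidable, and patterns of length $O(n)$ can force a sample size above the $n$-th busy beaver number (Corollary 1). For rational types, there is also a list that defeats robust learning although the data refute every finite-state regime-switching model of its rivals (Corollary 2).

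Theorem 2 locates the boundary for any finite set of types containing $p$. If $p$ is an extreme point of their convex hull, Cheng's method with a small tolerance already identifies $p^\infty$. In every other case, identifiability is undecidable.

**Outline.** Section 2 sets up the model. Section 3 presents the block method, and Section 4 states the lower bounds. Section 5 discusses related work. Proofs are in the Appendix.

## 2 The Decision Environment

Each experiment has a finite outcome set $S$. Fix a finite set $M\subset\Delta(S)$ of full-support distributions, called *types*, and a type $p\in M$. A DGP is a product measure $P=P_1\times P_2\times\cdots$ with $P_i\in M$, identified with its sequence of types. Write $P^k$ for the law of its first $k$ outcomes.

A *list* $F$ is a finite set of nonempty finite words over $M$, called *patterns*. The set $\mathcal X_F$ of *rivals* consists of the DGPs in which no pattern of $F$ appears consecutively. The list is *proper* if $\mathcal X_F\neq\emptyset$ and $p^\infty\notin\mathcal X_F$. The latter means that some pattern consists only of $p$'s. The DM's initial set is
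$$\mathcal P_F=\{p^\infty\}\cup\mathcal X_F ,$$
which is compact in the product topology.

The following notions are from Cheng (2023). A *revision rule* maps each sample $\omega^N\in S^N$ to a set $\mathcal P(\omega^N)\subseteq\mathcal P_F$. An empty set is replaced by $\mathcal P_F$. The *benchmark* and *data-revised* decisions maximize the worst-case expected payoff over $\mathcal P_F$ and $\mathcal P(\omega^N)$, respectively. A revised set *accommodates* $P$ if the law of future outcomes under $P$ lies in the closed convex hull of the corresponding laws of its members.

Only two facts about accommodation are used. A set that contains $P$ accommodates it, and a set that accommodates $P$ satisfies
$$P_{N+1}\in \operatorname{co}\{Q_{N+1}:Q\in\mathcal P(\omega^N)\}.\tag{1}$$

**Definition 1.** A revision rule is **valid** if, for every $P\in\mathcal P_F$, it accommodates $P$ for all large $N$, $P$-almost surely. It **identifies** $p^\infty$ if $\mathcal P(\omega^N)=\{p^\infty\}$ for all large $N$, $p^\infty$-almost surely. A proper list is **learnable** if some valid rule identifies $p^\infty$.

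Validity is Cheng's requirement of accommodating the truth asymptotically almost surely. Once the truth is identified, the data-revised decision is optimal in every decision problem. Rules may be tailored to $F$ and need not be computable.

## 3 A Revision Rule That Learns Whenever Possible

For $k\le N$, cut the sample into $n_k=\lfloor N/k\rfloor$ consecutive blocks of length $k$, discarding any remainder. Let $\Phi_k(\omega^N)\in\Delta(S^k)$ be their empirical distribution, and let $\bar P^N_k$ be the average of their laws under $P$. Write $\rho$ for the sup-norm distance. Cheng's empirical distribution method retains $P$ when $\rho(\bar P^N_1,\Phi_1(\omega^N))<\epsilon$ for a fixed $\epsilon>0$.

**Definition 2.** The **block method** with parameter $\alpha\in(0,1)$ retains $P\in\mathcal P_F$ if, for every $k\le N$,
$$\rho\big(\bar P^N_k,\Phi_k(\omega^N)\big)\le\epsilon_{N,k}\equiv\sqrt{\frac{\log\big(2(2|S|)^kN^2/\alpha\big)}{2n_k}} .$$

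Let $K_k(F)=\operatorname{co}\{P^k:P\in\mathcal X_F\}$. A probability measure $\mu$ on $\mathcal X_F$ *imitates* $p^\infty$ if $\int P\,d\mu(P)=p^\infty$.

**Proposition 1.** *The block method retains the true DGP with probability at least $1-\alpha/N^2$ at every $N$, and it is valid. For a proper list $F$, the following are equivalent.*

*(i) $F$ is learnable.*

*(ii) No probability measure on $\mathcal X_F$ imitates $p^\infty$.*

*(iii) $p^k\notin K_k(F)$ for some $k$.*

*(iv) The block method identifies $p^\infty$.*

For each $k$, condition (iii) is a finite linear program. One might hope that a suitable $k$ can be computed from the list. The next section shows that it cannot.

## 4 Limits of Objective Improvement

Until Section 4.3, the outcomes are success and failure, and a type is a probability of success. Fix
$$0<\ell<x<p<h<1,\qquad M=\{\ell,p,h\}.$$
The DM chooses between the constant act $x$ and the bet $f$, which pays $1$ if experiment $N+1$ succeeds and $0$ otherwise. This is a basic decision problem in Cheng's sense. I consider lists with $\ell^\infty\in\mathcal X_F$, so the benchmark is $x$.

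A *decision rule* is any map from samples to $\{f,x\}$. Choosing $f$ is a *gain* if the truth is $p^\infty$, and a *harm* if the truth has $P_{N+1}=\ell$. A decision rule is *eventually harmless* if, under every $P\in\mathcal P_F$, almost surely only finitely many harms occur. By (1), a revised set that accommodates the truth causes no harm. Every valid revision rule therefore induces an eventually harmless decision rule.

### 4.1 Undecidability and Sample Size

For a two-symbol Turing machine $T$ started on a blank tape, let $\tau(T)$ be its running time, with $\tau(T)=\infty$ if it never halts.

**Theorem 1.** *An algorithm converts each $n$-state machine $T$ into a proper list $F_T$ over $\{\ell,p,h\}$ with patterns of length $O(n)$. The list contains $pp$, allows $\ell^\infty$, and has the following properties.*

*(i) If $T$ halts, the block method identifies $p^\infty$.*

*(ii) If $T$ does not halt, every eventually harmless decision rule chooses the benchmark for all large $N$, $p^\infty$-almost surely.*

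*(iii) For every integer $N\le\tau(T)$ and every decision rule, there is a rival $P$ such that*
$$P(\text{harm at }N)\ \ge\ p^\infty(\text{gain at }N).$$

The list does not depend on the numerical values of $\ell,x,p,h$. Since $pp$ is forbidden, each single rival is easy to tell apart from $p^\infty$. The difficulty lies in excluding all of them at once.

To see the idea, view a flip of the coin $p$ as a hidden random bit that selects $\ell$ or $h$, followed by a flip of the selected coin. A rival fixes the hidden bit wherever it uses $\ell$ or $h$, and leaves it random wherever it uses $p$. It is thus a subcube of the space of bit strings. If allowed subcubes partition that space, the rivals can imitate $p^\infty$.

The list treats some bit strings as configurations of a machine and others as moves between configurations. It requires a subcube that contains a move also to contain one of that move's two ends. One special move starts the computation and has only one end. In a partition, it takes the first configuration, which forces the next move to take the second, and so on. This succeeds as long as the machine keeps reaching new configurations. If the machine enters a cycle, one move is left over, and this surplus yields a statistical test.

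Fix $0<\alpha<\beta<1$. Let $N^*(F)$ be the least sample size at which some decision rule gains with probability at least $\beta$ under $p^\infty$ and harms with probability at most $\alpha$ under every DGP in $\mathcal P_F$. Set $N^*(F)=\infty$ if there is none. Let $\mathrm{BB}(n)$ be the longest finite running time of an $n$-state machine. This function eventually exceeds every computable function (Radó, 1962).

**Corollary 1.** *Consider proper lists over $\{\ell,p,h\}$ that allow $\ell^\infty$.*

*(i) No algorithm decides whether $N^*(F)<\infty$. Nor does any algorithm decide whether some eventually harmless rule gains infinitely often with positive probability.*

*(ii) For every $n$, some list with patterns of length $O(n)$ has $\mathrm{BB}(n)<N^*(F)<\infty$. No computable function of $F$ bounds the finite values of $N^*(F)$.*

The bound in (ii) is statistical. It binds even if the DM is told that learning is possible and is handed the best test.

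**Remark 1.** Allowing a small asymptotic probability of harm helps little. Suppose $T$ does not halt and a rule has $\limsup_N P(\text{harm at }N)\le\alpha$ for each $P\in\mathcal P_{F_T}$. This covers revision rules with asymptotic level $1-\alpha$ in Cheng's sense. Then
$$\limsup_N p^\infty(\text{gain at }N)\le\alpha\Big(\frac{h-\ell}{h-p}\Big)^2 .$$
For the types in the introductory example, the bound is $4\alpha$.

### 4.2 Regime-Switching Models

Unobserved heterogeneity is often modeled by a hidden Markov chain. A *regime-switching prior* for $F$ is a time-homogeneous finite-state Markov chain, with a type attached to each state, whose type sequence almost surely lies in $\mathcal X_F$. The lottery in the introductory example is such a prior.

Let $G$ be the event that every finite string of outcomes has limiting frequency equal to its probability under $p^\infty$. Then $p^\infty(G)=1$.

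**Corollary 2.** *Let $\ell,p,h$ be rational. There is a non-halting machine $T$ such that $G$ has probability zero under every regime-switching prior for $F_T$.*

For this list, consider a Bayesian who gives positive probability to $p^\infty$ and spreads the rest over regime-switching priors with any numbers of states. Under $p^\infty$, her posterior concentrates on the truth and she eventually takes the bet. By Theorem 1(ii), there is a rival under which her rule, with positive probability, harms her infinitely often. Checking all finite-state models of the heterogeneity is therefore not enough to establish robustness.

### 4.3 The Exact Boundary

**Theorem 2.** *Fix a finite outcome set $S$, a finite set $M$ of full-support types, and $p\in M$.*

*(i) If $p$ is an extreme point of $\operatorname{co}(M)$, every proper list is learnable. The empirical distribution method identifies $p^\infty$ for all sufficiently small $\epsilon$, depending on the list.*

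*(ii) Otherwise, no algorithm decides whether a proper list over $M$ is learnable.*

With two types, case (i) always applies, so the three types in Theorem 1 are the fewest possible. In Cheng's introductory example, the i.i.d. type $1/3$ lies below the other types $3/5$ and $1$, which is why frequencies suffice there.

These are worst-case results, and the lists $F_T$ are not meant to resemble those in applications. The proof also uses that rivals have access to exactly the type $p$. I do not know whether undecidability persists when each type is known only up to a small interval.

## 5 Related Literature

The environment, the objective criterion, and the empirical distribution method are due to Cheng (2023), building on Epstein and Schneider (2007). Cheng's impossibility theorem concerns improvement in all decision problems at once. The lower bounds here concern a single basic problem, the class for which Cheng's guarantees are strongest.

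Without restrictions on the order of types, the rivals form an arbitrarily varying source. Testing such sources is governed by the convex hulls of the one-period distributions (Fu and Shen, 1996), even against an adaptive adversary (Brandão, Harrow, Lee, and Peres, 2020). Theorem 2 shows that finitely many restrictions on order can leave no effective criterion at all. Proposition 1 adapts the classical convex-hull criterion for testability (Kraft, 1955), and I claim little novelty for it. Ryabko (2011) gives related criteria for ergodic processes.

The closest result I know is by Fijalkow, Kiefer, and Shirmohammadi (2020). They prove it undecidable whether the controller of a labelled Markov decision process can reproduce the output law of a given labelled Markov chain. Their controller observes past outputs, and their reduction places a probabilistic automaton in the random state transitions. Neither feature is available when every DGP is a product measure. Their target chain is also eventually absorbed, so evidence of a mismatch does not accumulate along one sample path. Theorem 1 uses one fixed i.i.d. target and three fixed coins, and it separates exact imitation from almost-sure identification. By contrast, whether two given hidden Markov chains can be distinguished is decidable in polynomial time (Chen and Kiefer, 2014; Kiefer and Sistla, 2016). Elkouss and Pérez-García (2018) prove a related uncomputability result for the capacity of channels with memory.

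Several ingredients of the proof are borrowed. The counting obstruction is that of Hall (1935). Confining a machine to an invariant zone with left and right markers is a standard device for cellular automata; see Kari and Ollinger (2008). Corollary 2 follows the argument by which undecidability of tiling implies the existence of aperiodic tile sets (Wang, 1961; Berger, 1966). The new step is to encode computation in the question of whether a product measure is a mixture of locally constrained product measures.

## Appendix A. Proofs of Results

### A.1 Proof of Proposition 1

Disjoint blocks are independent under any DGP $P$. By Hoeffding's inequality, a given coordinate of $\Phi_k$ differs from that of $\bar P_k^N$ by more than $\epsilon_{N,k}$ with probability at most $\alpha/((2|S|)^kN^2)$. Summing over the $|S|^k$ coordinates and over $k$ gives at most $\alpha/N^2$. Validity follows from the Borel–Cantelli lemma. Hence (iv) implies (i).

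**(i) implies (ii).** Suppose $\mu$ imitates $p^\infty$ and a rule identifies $p^\infty$. The event that $\mathcal P(\omega^N)=\{p^\infty\}$ for all large $N$ then has probability one under some rival $P$. Since $F$ is proper, $P_{N+1}\ne p$ infinitely often. By (1), the rule is not valid.

**(ii) implies (iii).** If (iii) fails, the sets $\{\mu:\int P^k\,d\mu=p^k\}$ are nonempty, closed, and nested. The space of probability measures on $\mathcal X_F$ is weakly compact, so they have a common element. That element imitates $p^\infty$.

**(iii) implies (iv).** Let $\eta>0$ be the distance from $p^k$ to the polytope $K_k(F)$. A shift of a rival is a rival, so $\bar P^N_k\in K_k(F)$ for every rival $P$. Once $2\epsilon_{N,k}<\eta$, no rival passes the test when $p^\infty$ does. Under $p^\infty$, the latter happens for all large $N$ almost surely. ∎

### A.2 The Construction

A *template* is a finite or infinite word over $\{0,1,*\}$. It *covers* a binary word of the same length if the two agree outside the stars. This subsection builds a finite set $E_T$ of forbidden templates.

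**Step 1: Rewriting one symbol at a time.** Replace $T$ by the following machine $T'$ on a two-way infinite tape. It simulates $T$, using a substitute symbol so that it never writes the blank $\square$. After each simulated step, it marks its square, walks right to the first $\square$, writes the substitute there, and returns to the mark. If $T$ halts, $T'$ moves back and forth between two squares forever.

Thus $T'$ has $O(n)$ states, a fixed alphabet, and a total transition function
$$\delta(q,b)=(q',b',d),\qquad b'\ne\square,\quad d\in\{\text{left},\text{right}\}.$$
Let $q_0$ be its initial state and $n^*$ the number of squares it visits. Then $n^*\ge\tau(T)$, and $n^*<\infty$ if and only if $T$ halts.

Define an alphabet $\Gamma$ in which each symbol has a *phase* and a *side*, L or R. For each tape symbol $b$ and state $q$, it contains:

- the *plain* symbols $b^L,b^R$, of phase 0;
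- the *arriving* symbols $[q,b]^L,[q,b]^R$, of phase 1;
- the *head* $\langle q,b\rangle$, of phase 2, whose side is L if $\delta(q,b)$ moves right and R if it moves left.

Give rank 1 to $\square^L$, rank 4 to $\square^R$, rank 2 to all other L-symbols, and rank 3 to all other R-symbols. A *configuration* is a finite word over $\Gamma$ of nondecreasing rank that starts with an L-symbol and ends with an R-symbol. Its *junction* is the unique adjacent pair with sides L, R.

The two junction symbols, in either order, determine at most one rewriting. With $\delta(q,b)=(q',b',d)$, the rules are:

1. For a head $\langle q,b\rangle$ and a plain $e^\sigma$, replace $e^\sigma$ by $[q',e]^\sigma$.
2. For a head $\langle q,b\rangle$ of side $\sigma$ and an arriving symbol, replace the head by $(b')^\sigma$.
3. For an arriving $[q,b]^\sigma$ and a plain symbol, replace $[q,b]^\sigma$ by $\langle q,b\rangle$.

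If a rule applies and the rewritten position is neither first nor last, the result is the *successor*. It is again a configuration: the new symbol has rank 2 or 3, with only L-symbols to its left and R-symbols to its right. Each rewriting raises the phase of the rewritten symbol by one modulo 3.

Apply these rules to the infinite word $\cdots\square^L\square^L\langle q_0,\square\rangle\square^R\square^R\cdots$. Rules 1, 2, 3 apply in turn, and each round performs one step of $T'$. After $j$ rewritings, the symbols of ranks 2 and 3 form a finite word $u_j$. Its length is nondecreasing in $j$, with supremum $n^*$. Since $u_j$ determines $u_{j+1}$, a repetition makes the length constant from then on. Hence
$$\text{the words }u_j\text{ with }|u_j|<n^*\text{ are pairwise distinct.}\tag{A.1}$$

**Step 2: Moves.** A *cell* is a subset of $\Gamma$, stored as $\gamma=|\Gamma|$ bits. Identify each symbol with its singleton. A *move* is a word of cells of one of two kinds.

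- Suppose a configuration $c$ has successor $c'$, obtained by replacing $y$ with $y'$. Putting $\{y,y'\}$ in that position gives an *ordinary move*, with *source* $c$ and *target* $c'$. The phases tell $y$ from $y'$, so the move determines its source and target.
- For $i,i'\ge1$, the word $(\square^L)^i\,\emptyset\,(\square^R)^{i'}$ is an *initial move*. It has no source. Its target has $\langle q_0,\square\rangle$ in place of $\emptyset$.

The source and target of a move are its *ends*. Each end is obtained by flipping one bit of the move's non-singleton cell. Call these one or two bits its *exit bits*. A move and its ends have the same first and last cells.

A *core* is a move of length three. In any move, the non-singleton cell and its two neighbors form a core with the same exit bits. Conversely, extend a core by symbols so that ranks are nondecreasing on each side of the middle cell. The result is a move. For the initial core, this holds because only $\square^L$ can precede $\square^L$ and only $\square^R$ can follow $\square^R$.

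**Step 3: Binary coding.** Encode the cell with bits $z_1,\dots,z_\gamma$ by the *frame*
$$0\,0\,1\,z_1\,1\,z_2\,1\cdots z_\gamma\,1 .$$
Call the $z_j$ *data bits*. A frame contains $00$ only at its start and ends in $1$, so two occurrences of frames in a binary word cannot overlap. Flipping a data bit therefore neither creates nor destroys an occurrence of a frame. Words of cells are encoded by concatenation, so a core has $r=3(2\gamma+3)=O(n)$ bits.

The set $E_T$ consists of:

- the template $**$;
- every template of length $r$ that covers some core $w$ but is not $w$ with exactly one exit bit replaced by a star.

This set is computable from $T$, and $0^\infty$ avoids it.

**Lemma A.1.** *For every integer $k\le n^*$, there is an injective map that assigns to each move of $k$ cells one of its ends.*

*Proof.* From each initial move of length $k$, form a *run* $c_0,c_1,\dots$ by taking its target and then successors for as long as they exist. Call a configuration *reached* if it belongs to a run. Assign the target to each initial move and to each ordinary move with a reached source. Assign the source to every other move.

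Moves in the second group receive unreached configurations. These are distinct, since a configuration is the source of at most one move.

Each move in the first group is the move leading to $c_j$ in some run, and it receives $c_j$. This configuration is $u_j$ padded with blanks on both sides, so $|u_j|<k\le n^*$. By (A.1), $c_j$ determines $j$. The location of $u_j$ then determines the starting square, and hence the run. So two moves in the first group that receive the same configuration coincide. ∎

**Lemma A.2.** *Let $\lambda\in(0,1)$ and $N\in\mathbb N\cup\{\infty\}$ with $N\le n^*$. Let $Z_i$ be independent Bernoulli$(\lambda)$ bits for $i\le N$, and let $Z_i=0$ for $i>N$. There is an infinite template $A$, a measurable function of $Z$, such that almost surely:*

*(a) $A$ covers $Z$ and avoids $E_T$;*

*(b) $A_i=0$ whenever $Z_i=Z_{i+1}=0$;*

*(c) given $A$, the bits of $Z$ at the stars are independent Bernoulli$(\lambda)$.*

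*Proof.* Read a cell from every frame in $Z$, and call two cells adjacent if their frames abut. All frames lie in the first $N$ positions. If $N=\infty$, a given position starts $k$ abutting frames with probability at most $(1-\lambda)^k$. So almost surely every string of adjacent cells is finite, with length at most $n^*$.

*Link* two adjacent cells if they are symbols in nondecreasing order of rank, or if they belong to a common occurrence of a core. A *zone* is a maximal linked interval that is a configuration or a move. Zones are disjoint and have two further properties.

First, every occurrence of a core lies in a zone that is a move. Its right cell is an R-symbol, and an R-symbol cannot be the left or middle cell of a core. So the linked interval can continue to the right only through R-symbols of nondecreasing rank. The left side is symmetric, and Step 2 shows that the interval is a move.

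Second, replace a zone by a configuration or move with the same length and the same first and last cells. This leaves the positions of all frames and zones unchanged. Indeed, only data bits change, and the new word is linked throughout. No core crosses its border, because its first cell is an L-symbol and its last is an R-symbol. All remaining links depend only on unchanged cells.

For each length, fix a map from Lemma A.1 and call a move and its assigned end *partners*. Each word has at most one partner. Obtain $A$ from $Z$ by starring, in each zone that has a partner, the one bit in which the partners differ. Flipping that bit exchanges the zone with its partner. By the second property,
$$\text{flipping a starred bit of }Z\text{ leaves }A\text{ unchanged.}\tag{A.2}$$

Stars occur only at data bits, and each data bit is followed by an unstarred $1$. This proves (b) and excludes $**$.

Now suppose a window of $A$ covers a core $w$. Flip starred bits of $Z$ so that $w$ appears in that window. By (A.2), $A$ does not change. By the first property, $w$ now lies in a zone that is a move. That zone has exactly one star, located at an exit bit of $w$. The window is therefore not in $E_T$, which proves (a).

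For (c), fix a finite set $I\subseteq\{i:i\le N\}$ and a measurable set $B$ of templates starred throughout $I$. By (A.2), the event $\{A\in B\}$ does not depend on $(Z_i)_{i\in I}$, so it is independent of these bits. As $I$ and $B$ are arbitrary, (c) follows. ∎

**Lemma A.3.** *If $T$ halts, there are $k$ and sets $\mathcal V,\mathcal C\subseteq\{0,1\}^k$ with $|\mathcal V|=|\mathcal C|+1$ such that every template of length $k$ avoiding $E_T$ covers at least as many words of $\mathcal C$ as of $\mathcal V$.*

*Proof.* Take the initial move with $n^*$ blanks on each side. Its run never rewrites the first or last cell, so every configuration in the run has a successor. Let $\mathcal C$ be the finite set of these configurations. Let $\mathcal V$ consist of the initial move and the moves with source in $\mathcal C$. Then $|\mathcal V|=|\mathcal C|+1$, and every end of a move in $\mathcal V$ lies in $\mathcal C$. Encode both sets in binary.

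Let a template $a$ avoid $E_T$ and cover $v\in\mathcal V$. Over the core of $v$, it has exactly one star, at an exit bit. Flipping that bit gives an end $e(v)\in\mathcal C$ that $a$ also covers. It remains to show that $e$ is injective.

Suppose $e(v)=e(v')=c$ with $v\ne v'$. Then $v$ and $v'$ differ from $c$ in distinct bits, both starred in $a$. The non-singleton cell of a move has only L-symbols to its left and R-symbols to its right. In either end, it therefore occupies one of the two junction positions. So both starred bits lie in the junction cells of $c$, and both junction cells lie within the core of $v$. The template then has two stars over that core, a contradiction. ∎

### A.3 From Templates to DGPs

Suppose $p$ is not an extreme point of $\operatorname{co}(M)$. By Carathéodory's theorem,
$$p=\sum_{j=0}^J\lambda_jm_j$$
for affinely independent $m_0,\dots,m_J\in M\setminus\{p\}$ and positive weights summing to one, with $J\ge1$. Put
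$$\lambda=1-\lambda_0,\qquad \nu_0=m_0,\qquad \nu_1=\lambda^{-1}\sum_{j\ge1}\lambda_jm_j ,$$
so that $p=(1-\lambda)\nu_0+\lambda\nu_1$.

Label $m_0$ by $0$, each of $m_1,\dots,m_J$ by $1$, and $p$ by $*$. Let $F_T$ forbid every unlabeled type and every word whose labels form a member of $E_T$. This list contains $pp$ and allows $m_0^\infty$, so it is proper. In the setting of Theorem 1, take $\nu_0=\ell$, $\nu_1=h$, and $\lambda=(p-\ell)/(h-\ell)$.

**Lemma A.4.** *If $T$ halts, then $p^k\notin K_k(F_T)$ for some $k$. If $T$ does not halt, some probability measure on $\mathcal X_{F_T}$ imitates $p^\infty$.*

*Proof.* Suppose $T$ halts. Affinely independent probability vectors are linearly independent. So there is $g:S\to\mathbb R$ with mean $0$ under $m_0$ and mean $1$ under $m_1,\dots,m_J$. Its mean under $p$ is $\lambda$. Define
$$g_1=\frac g\lambda,\qquad g_0=\frac{1-g}{1-\lambda},\qquad \psi_z(\omega^k)=\prod_{i=1}^k g_{z_i}(\omega_i)\quad\text{for }z\in\{0,1\}^k .$$
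Suppose the first $k$ types of $P$ have labels $a$. By independence,
$$\mathbb E_P[\psi_z]=C_a\,\mathbf 1\{a\text{ covers }z\},\qquad C_a=\lambda^{-\#\{i:a_i=1\}}(1-\lambda)^{-\#\{i:a_i=0\}}>0 .$$
With $k,\mathcal V,\mathcal C$ from Lemma A.3, set
$$\psi=\sum_{v\in\mathcal V}\psi_v-\sum_{c\in\mathcal C}\psi_c .$$
Its mean is $|\mathcal V|-|\mathcal C|=1$ under $p^\infty$ and at most $0$ under every rival. Hence $p^k\notin K_k(F_T)$.

For the second claim, take $Z$ and $A$ from Lemma A.2, for any $N\le n^*$. Given $Z$, draw outcomes $\omega_i\sim\nu_{Z_i}$ independently. This *coupling* has two properties.

- Unconditionally, the first $N$ outcomes are i.i.d. with law $p$.
- Given $A$, the outcomes are independent, by Lemma A.2(c). The law of $\omega_i$ is $\nu_0$, $\nu_1$, or $p$ according as $A_i$ is $0$, $1$, or $*$.

The conditional law is an average of DGPs with labels $A$: wherever $A_i=1$, independently choose $m_j$ with probability $\lambda_j/\lambda$. These DGPs are rivals by Lemma A.2(a). If $T$ does not halt, take $N=\infty$ to obtain an imitating measure. ∎

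### A.4 Proof of Theorem 1 and Remark 1

Part (i) follows from Lemma A.4 and Proposition 1.

With three types, the conditional law of the outcomes given $A$ in the coupling is a single rival, denoted $P^A$. Let $B_N$ be the event that the decision rule chooses $f$ at sample size $N$.

**(iii)** Use the coupling with the given $N\le\tau(T)\le n^*$. By Lemma A.2(b), $P^A_{N+1}=\ell$ for every realization, so $B_N$ is a harm under $P^A$. Moreover, $\mathbb E[P^A(B_N)]=p^\infty(B_N)$. Some realization of $P^A$ therefore satisfies the claimed inequality.

**(ii)** Use the coupling with $N=\infty$. Let $\mathcal G_N$ be generated by $(Z_i,\omega_i)_{i\le N}$, and define
$$H_N=B_N\cap\{Z_{N+1}=Z_{N+2}=0\}\in\mathcal G_{N+2}.$$
The pairs $(Z_i,\omega_i)$ are i.i.d., so
$$\Pr(H_N\mid\mathcal G_N)=(1-\lambda)^2\,\mathbf 1_{B_N}.\tag{A.3}$$
Lévy's conditional Borel–Cantelli lemma says that adapted events occur infinitely often almost surely on the set where their successive conditional probabilities have an infinite sum. Apply it to even and odd $N$ separately. It shows that, almost surely, if $B_N$ occurs infinitely often, then so does $H_N$.

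On $H_N$, Lemma A.2(b) gives $P^A_{N+1}=\ell$, so the choice is a harm under $P^A$. If the rule is eventually harmless, conditioning on $A$ shows that almost surely only finitely many $H_N$ occur. Hence almost surely only finitely many $B_N$ occur. The outcomes have law $p^\infty$, which proves (ii).

For Remark 1, equation (A.3) gives
$$(1-\lambda)^2p^\infty(B_N)\le\mathbb E\big[P^A(\text{harm at }N)\big].$$
By the reverse Fatou lemma, the upper limit of the right side is at most $\alpha$. Finally, $1-\lambda=(h-p)/(h-\ell)$. ∎

### A.5 Proof of Corollary 1

By Theorem 1(iii) and $\alpha<\beta$, no integer $N\le\tau(T)$ meets the definition of $N^*(F_T)$. In particular, $N^*(F_T)=\infty$ if $T$ does not halt.

Suppose $T$ halts. The block method harms with probability at most $\alpha$ at every $N$. By the proof of Proposition 1, it gains with probability at least $1-\alpha/N^2$ for large $N$. So $\tau(T)<N^*(F_T)<\infty$.

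Together with Theorem 1(i) and (ii), this shows that an algorithm for either question in (i) would decide halting. For (ii), take a machine attaining $\mathrm{BB}(n)$. A computable bound on the finite values of $N^*$ would bound $\tau(T)$ for every halting $T$, and so would also decide halting. ∎

### A.6 Proof of Corollary 2

I first show that an algorithm can confirm the existence of an imitating regime-switching prior whenever one exists. Enumerate the number $d$ of states, the types attached to them, and the supports of the initial distribution and transition matrix. Whether a forbidden pattern can occur is a finite check on these supports.

The probability of an outcome string $s_1\cdots s_k$, minus its probability under $p^\infty$, has the form $\xi W_{s_1}\cdots W_{s_k}\zeta$ with matrices of dimension $d+1$. The spans of the row vectors $\xi W_{s_1}\cdots W_{s_k}$ over $k\le j$ increase strictly in $j$ until they stabilize, so they stabilize by $j=d$. The difference therefore vanishes on all strings if it vanishes on those of length at most $d$. This gives finitely many polynomial equations and inequalities, with rational coefficients, in the parameters of the chain. Their solvability over the reals is decidable (Tarski, 1951).

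By Lemma A.4, no halting $T$ has an imitating prior. If every non-halting $T$ had a regime-switching one, the search above would confirm non-halting, and halting would be decidable. So some non-halting $T$ has none.

Fix this $T$ and any regime-switching prior for $F_T$. Its chain almost surely enters a recurrent class. Consider a class entered with positive probability. The stationary chain on that class is also a regime-switching prior for $F_T$, since each of its finite paths can occur in the original chain. It therefore gives some outcome string a probability different from that under $p^\infty$. By the ergodic theorem for finite Markov chains, the frequency of that string converges to its stationary probability almost surely once the class is entered. Thus $G$ has probability zero. ∎

### A.7 Proof of Theorem 2

**(i)** Since $p\notin\operatorname{co}(M\setminus\{p\})$, there are $\eta>0$ and $g:S\to\mathbb R$ with $\sum_s|g(s)|\le1$ such that
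$$\mathbb E_m[g]\ge\mathbb E_p[g]+\eta\qquad\text{for all }m\in M\setminus\{p\}.$$
A proper list forbids $t$ consecutive $p$'s for some $t$. Every rival therefore satisfies
$$\rho(\bar P_1^N,p)\ge\eta\lfloor N/t\rfloor/N .$$
Under $p^\infty$, $\Phi_1(\omega^N)\to p$ almost surely. For $\epsilon<\eta/t$, the empirical distribution method thus eventually retains $p^\infty$ and no rival. It is valid by Hoeffding's inequality and the Borel–Cantelli lemma.

**(ii)** By Lemma A.4 and Proposition 1, the proper list $F_T$ is learnable if and only if $T$ halts. ∎
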